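\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\calS}{\mathcal S}
\newcommand{\calU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\pg}[1]{\langle g,#1\rangle}

\title[Verification for lifted Volterra control problems]{A short proof of the verification theorem\\ for lifted Volterra control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

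\begin{document}

\begin{abstract}
We give an elementary proof of the verification theorem of Di Nunno and Giordano for a controlled scalar Volterra equation whose kernel is lifted by a uniformly continuous semigroup. The drift, volatility and terminal cost are Lipschitz, the control acts as a bounded shift of the noise, and the Hamiltonian is an attained infimum satisfying a weighted Lipschitz bound. The optimal feedback is identified by translating a single Gaussian variable. Malliavin calculus is not used, and the Banach space need not be UMD. The feedback involves a directional derivative of the value function, taken in measure. When the drift, volatility, terminal cost and Hamiltonian are $C^1$, the value function is Fr\'echet differentiable and is the unique mild solution of the HJB equation.
\end{abstract}

\maketitle

\section{Introduction}

The problem treated here is the minimization of the cost
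\begin{equation}\label{cost}
J(t,z,u)=\E\Big[\int_t^T F(\tau,X^u_\tau,u_\tau)\,d\tau+G(X^u_T)\Big]
\end{equation}
over controls with values in a closed set $\calU\subset\R$. The state is real and obeys
\begin{equation}\label{volterra}
X^u_\tau=x(\tau)+\int_t^\tau K(\tau-s)\Big(\beta(s,X^u_s)\,ds+\sigma(s,X^u_s)\big[R(s,X^u_s,u_s)\,ds+dW_s\big]\Big),
\end{equation}
where $W$ is a real Brownian motion and $R$ is bounded. The kernel and the initial curve are $K(s)=\pg{e^{sA}\nu}$ and $x(\tau)=\pg{e^{(\tau-t)A}z}$, with $A$ a bounded operator on a Banach space $E$. Then $X^u=\pg{Z^u}$, where the $E$-valued process $Z^u$ is the Markovian lift of Cuchiero and Teichmann \cite{CT}.

Di Nunno and Giordano \cite{DG} solve this problem when $E$ is a UMD space. They define a function $v$ from the solution $(p,q)$ of a backward equation. Their main result \cite[Theorem 3.18]{DG} states that $v$ is the optimal cost, characterizes the optimal controls through $\nabla v$, and solves the closed loop equation weakly and uniquely in law. They also show that $v$ is the unique mild solution of the Hamilton--Jacobi--Bellman (HJB) equation \cite[Theorem 3.13]{DG}. The hard step is the identification
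\begin{equation}\label{ident}
q_\tau=\nabla v(\tau,Z_\tau)\nu\,\sigma(\tau,X_\tau).
\end{equation}
Following Fuhrman and Tessitore \cite{FT02}, they differentiate the forward and backward equations in the initial state, differentiate both again in the sense of Malliavin, and compare the results. This calls for stochastic integration and Malliavin calculus in UMD spaces.

We replace that argument by Lemma \ref{shift}. Over the interval $[\tau-\eps^2,\tau]$, the increments of $Z$ and of $p=v(\cdot,Z)$ are, to first order, $\eps\sigma N\nu$ and $\eps qN$, with the same standard normal variable $N$. An event that is unlikely for $N$ is also unlikely for $N+1$. Hence moving $Z_\tau$ by $\eps\sigma\nu$ moves $v$ by $\eps q_\tau$, which is \eqref{ident}. Only local Lipschitz continuity in space is needed, and the same lemma gives uniqueness for the HJB equation. All the spatial regularity of $v$ is read from one exact formula, \eqref{Lambda}. Every stochastic integral in the paper is real valued. Apart from textbook analysis and It\^o calculus, we quote only the $L^2$ theory of Lipschitz backward equations and a measurable selection theorem.

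One point about the statement needs care. In \cite[Proposition 3.5]{DG} the volatility is differentiated, although its differentiability is not among the listed hypotheses. Without it $\nabla v$ may fail to exist (Section \ref{sec:example}). We cover both readings. Under the listed hypotheses, Theorem \ref{main} proves the main result with the right side of \eqref{ident} understood as a directional derivative in measure, which agrees with the gradient expression wherever the gradient exists. If $\sigma(\tau,\cdot)$ is also $C^1$, the gradient exists everywhere and we obtain both theorems of \cite{DG} in their gradient form. In either case $E$ is an arbitrary Banach space. As in \cite{DG}, the boundedness of $A$ excludes singular kernels.

Several other approaches are known. Masiero \cite{Mas} treats Banach spaces with additive noise. For locally Lipschitz functions on Hilbert spaces, Fuhrman and Tessitore \cite{FT05} describe $q$ by a generalized directional gradient; this is the closest predecessor of Proposition \ref{identification}. For functions of class $C^{0,1}$, the martingale part can be identified by the theory of weak Dirichlet processes \cite{GR}, whose infinite dimensional form rests on a generalized covariation calculus \cite{DR,FR}. Lemma \ref{shift} needs neither that calculus nor any regularity in time. For Volterra equations, Possama\"i and Talbi \cite{PT} use viscosity solutions on a Sobolev lift, and Bolli and de Feo \cite{BF} use smoothing for linear dynamics with additive noise. Fontana \cite{Fon} avoids the lift and allows singular kernels. He expresses the optimal control through $q$, and does not relate $q$ to a derivative of a value function.

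Our ingredients also have precedents. Freezing an It\^o integrand on a short interval goes back at least to Isaacson \cite{Isa}, and Fromm and Imkeller \cite{FI} use short increments to bound $q$ by a Lipschitz constant. Identifying a martingale integrand by shifting the noise is an idea of Bismut \cite{Bis}. The linearization behind \eqref{Lambda} is standard \cite{EPQ}, and we combine it with Carath\'eodory's description of a derivative as a continuous slope. Once \eqref{ident} is known, the arguments of Sections \ref{sec:hjb} and \ref{sec:control} are the classical ones of \cite{FT02}. The contribution of this note is Lemma \ref{shift} and the short proof built around it.

Section \ref{sec:prelim} contains the lift, two standard estimates and the shift lemma. Section \ref{sec:problem} treats in turn the forward equation, the backward equation, the HJB equation and the control problem. Section \ref{sec:example} gives an example.

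\section{Preliminary results}\label{sec:prelim}

Random variables with values in the real Banach space $E$ are strongly measurable. Unless stated otherwise, $(\F_\tau)$ is the augmented filtration of $W$. We write $\calS^k$ for the continuous adapted processes with $\|Z\|_{\calS^k}^k=\E\sup_\tau\|Z_\tau\|^k<\infty$. The symbol $\|\cdot\|_k$ denotes the norm of $L^k(\P)$ for random variables and of $L^k(d\tau\otimes\P)$ for processes. For processes, ``a.e.'' and ``in measure'' refer to $d\tau\otimes\P$.

\subsection{The lift}

The following is assumed throughout.

\begin{hypothesis}\label{Hlift}
There are a bounded operator $A$ on $E$, vectors $\nu,z\in E$ and a functional $g\in E^*$ such that $K(s)=\pg{e^{sA}\nu}$ and $x(\tau)=\pg{e^{(\tau-t)A}z}$.
\end{hypothesis}

This covers \cite[Definition 2.6]{DG}, with $E=Y^*$ and $z=\zeta_t$, because a uniformly continuous semigroup has a bounded generator. We write $\beta^g(s,y)=\beta(s,\pg{y})$ for $y\in E$, and likewise for other functions of the state.

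Let $V$ be a continuous real semimartingale with $V_t=0$. Path by path, the equation $Z_\tau=z+\int_t^\tau AZ_s\,ds+\nu V_\tau$ has the unique continuous solution
\[
Z_\tau=e^{(\tau-t)A}z+\nu V_\tau+\int_t^\tau Ae^{(\tau-s)A}\nu\,V_s\,ds .
\]
Integration by parts gives $\pg{Z_\tau}=x(\tau)+\int_t^\tau K(\tau-s)\,dV_s$. Thus $X^u=\pg{Z^u}$ is a one-to-one correspondence between the continuous adapted solutions of \eqref{volterra} and those of
\begin{equation}\label{controlled}
dZ^u_\tau=\big[AZ^u_\tau+\nu\beta^g(\tau,Z^u_\tau)\big]d\tau+\nu\sigma^g(\tau,Z^u_\tau)\big[R^g(\tau,Z^u_\tau,u_\tau)\,d\tau+dW_\tau\big],\qquad Z^u_t=z.
\end{equation}
The noise term always means $\nu$ times a real It\^o integral.

\subsection{Two standard estimates}

The first holds in any filtration for which $W$ is a Brownian motion.

\begin{lemma}\label{sde}
Let $b(s,y)\in E$ and $c(s,y)\in\R$ be progressive for each $y\in E$, $L$-Lipschitz in $y$, and bounded by $L$ at $y=0$. For $k\ge2$ and $\eta\in L^k(\F_t;E)$, the equation
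\[
Z_\tau=\eta+\int_t^\tau b(s,Z_s)\,ds+\nu\int_t^\tau c(s,Z_s)\,dW_s,\qquad \tau\in[t,T],
\]
has a unique continuous adapted solution, and $\|Z\|_{\calS^k}\le C(1+\|\eta\|_k)$. If $Z'$ corresponds to data $(\eta',b',c')$ of the same kind, then
\[
\|Z-Z'\|_{\calS^k}\le C\big(\|\eta-\eta'\|_k+\|(b-b')(\cdot,Z)\|_k+\|(c-c')(\cdot,Z)\|_k\big).
\]
Here $C$ depends only on $k,L,T,\|\nu\|$.
\end{lemma}

\begin{proof}
Let $\Phi(Z)$ be the right side of the equation, and put $d_\tau(Z,Z')=\E\sup_{s\le\tau}\|Z_s-Z'_s\|^k$. H\"older's inequality and the real Burkholder--Davis--Gundy inequality give
\[
d_\tau(\Phi(Z),\Phi(Z'))\le C\int_t^\tau d_s(Z,Z')\,ds .
\]
So some power of $\Phi$ is a contraction of $\calS^k$. The same inequalities and Gronwall's lemma give both estimates and, after stopping, uniqueness.
\end{proof}

The second is the theorem of Pardoux and Peng \cite{PP} with its stability estimate; see \cite[Chapter 4]{Zha}.

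\begin{theorem}\label{bsde}
Let $\xi\in L^2(\F_T)$. Let $f(s,q)$ be progressive and $L$-Lipschitz in $q\in\R$, with $\|f(\cdot,0)\|_2<\infty$. There is a unique progressive pair $(p,q)\in\calS^2\times L^2$ with
\[
p_\tau=\xi+\int_\tau^Tf(s,q_s)\,ds-\int_\tau^Tq_s\,dW_s,\qquad\tau\in[t,T].
\]
For two such sets of data, and with $C=C(L,T)$,
\[
\|p-p'\|_{\calS^2}+\|q-q'\|_2\le C\big(\|\xi-\xi'\|_2+\|(f-f')(\cdot,q)\|_2\big).
\]
\end{theorem}

\subsection{A Gaussian shift}

\begin{lemma}\label{shift}
Let $Z$ and $p$ be continuous adapted processes on $[t,T]$, with values in $E$ and $\R$, such that
\[
dZ_\tau=b_\tau\,d\tau+\nu c_\tau\,dW_\tau,\qquad dp_\tau=a_\tau\,d\tau+q_\tau\,dW_\tau,
\]
where $a,b,c,q$ are progressive and in $L^2$. Suppose that for every $\tau$ we have $p_\tau=w(\tau,Z_\tau)$ a.s., with $w(\tau,\cdot)$ a deterministic locally Lipschitz function. Then, for almost every $\tau$,
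\[
\frac{w(\tau,Z_\tau+\eps c_\tau\nu)-w(\tau,Z_\tau)}{\eps}\longrightarrow q_\tau\quad\text{in probability as }\eps\downarrow0 .
\]
\end{lemma}

\begin{proof}
By Lebesgue's differentiation theorem for $L^2(\P)$-valued functions, almost every $\tau>t$ satisfies
\[
\frac1{\eps^2}\int_{\tau-\eps^2}^\tau\E\big[|c_s-c_\tau|^2+|q_s-q_\tau|^2\big]\,ds\longrightarrow0 .
\]
Fix such a $\tau$. Write $o(\eps)$ for a term whose quotient by $\eps$ tends to $0$ in probability, and put
\[
\bar\tau=\tau-\eps^2,\qquad N=\frac{W_\tau-W_{\bar\tau}}{\eps},\qquad \bar c=\E[c_\tau\,|\,\F_{\bar\tau}],\qquad \bar q=\E[q_\tau\,|\,\F_{\bar\tau}] .
\]
The Brownian filtration is left continuous, so $\bar c\to c_\tau$ and $\bar q\to q_\tau$ in $L^2$. The It\^o isometry, and Cauchy--Schwarz for the drifts, give
\[
Z_\tau=Z_{\bar\tau}+\eps\bar cN\nu+o(\eps),\qquad p_\tau=p_{\bar\tau}+\eps\bar qN+o(\eps).
\]
Consider the $\F_{\bar\tau}$-measurable random function
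\[
\Delta(y)=w(\tau,Z_{\bar\tau}+\eps\bar cy\nu)-p_{\bar\tau}-\eps\bar qy,\qquad y\in\R .
\]
Since $w(\tau,\cdot)$ is Lipschitz near $Z_\tau(\omega)$, passing to almost surely convergent subsequences shows that
\begin{equation}\label{Delta}
\Delta(N+j)=w(\tau,Z_\tau+j\eps c_\tau\nu)-p_\tau-j\eps q_\tau+o(\eps),\qquad j=0,1 .
\end{equation}
For $j=0$ this says that $\Delta(N)=o(\eps)$. Now $N$ is standard normal and independent of $\F_{\bar\tau}$. Hence, for every $\delta>0$,
\[
\P\big(|\Delta(N+1)|>\delta\eps\big)=\E\big[e^{N-1/2}\,\mathbf 1_{\{|\Delta(N)|>\delta\eps\}}\big]\le e^{1/2}\,\P\big(|\Delta(N)|>\delta\eps\big)^{1/2}\longrightarrow0 .
\]
So $\Delta(N+1)=o(\eps)$, and \eqref{Delta} with $j=1$ is the claim.
\end{proof}

\section{The control problem}\label{sec:problem}

The Hamiltonian is
\[
H(s,x,q)=\inf_{u\in\calU}\big[F(s,x,u)+qR(s,x,u)\big],\qquad (s,x,q)\in[0,T]\times\R^2 .
\]
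The next hypothesis is in force for the rest of the paper.

\begin{hypothesis}\label{Hlip}
The functions $\beta,\sigma,R,F,H$ are real valued and Borel. There are $L>0$ and $m\ge0$ such that:
\begin{enumerate}
\item $\beta(s,\cdot)$, $\sigma(s,\cdot)$ and $G$ are $L$-Lipschitz, $|\beta(s,0)|+|\sigma(s,0)|\le L$, and $|R|\le L$;
\item $H(\cdot,0,0)\in L^2(0,T)$, and
\[
|H(s,x,q)-H(s,x',q)|\le L(1+|x|+|x'|)^m(1+|q|)\,|x-x'| .
\]
\end{enumerate}
\end{hypothesis}

Since $|R|\le L$, the function $H$ is $L$-Lipschitz in $q$. Therefore
\begin{equation}\label{Hgrowth}
|H(s,x,q)|\le|H(s,0,0)|+L(1+|x|)^{m+1}+L|q| .
\end{equation}
Differentiability is assumed only where we say so.

\begin{hypothesis}\label{HC1}
For every $s$, the functions $\beta(s,\cdot)$, $\sigma(s,\cdot)$, $H(s,\cdot,\cdot)$ and $G$ are $C^1$.
\end{hypothesis}

\begin{remark}
The Hamiltonian of \cite{DG} is $\mathcal H(s,y,\xi)=H(s,\pg y,\xi\nu)$ for $\xi\in E^*$. Only the number $\xi\nu$ enters the equations, and this number is our $q$. Suppose $g\ne0$ and $\nu\ne0$; otherwise $K=0$ and the state is deterministic and uncontrolled. Restrict the lifted coefficients to the lines through some $y_0$ and $\xi_0$ with $\pg{y_0}=\xi_0\nu=1$. Then \cite[Hypotheses 3.1, 3.2, 3.4]{DG} yield the bounds of Hypothesis \ref{Hlip}, and all of Hypothesis \ref{HC1} except the condition on $\sigma$.

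Taking $H$ Borel is no restriction. Indeed $H(\cdot,x,q)$ is Lebesgue measurable by the projection theorem, and $H(s,\cdot,\cdot)$ is continuous. So $H$ is Borel once $F$ and $R$ are set to $0$ on a suitable null set of times.
\end{remark}

We use the uncontrolled forward-backward system
\begin{align}
dZ_\tau&=\big[AZ_\tau+\nu\beta(\tau,X_\tau)\big]d\tau+\nu\sigma(\tau,X_\tau)\,dW_\tau,\qquad Z_t=z,\qquad X=\pg Z,\label{forward}\\
p_\tau&=G(X_T)+\int_\tau^TH(s,X_s,q_s)\,ds-\int_\tau^Tq_s\,dW_s .\label{backward}
\end{align}

\subsection{The forward equation}

By Lemma \ref{sde}, equation \eqref{forward} has a unique solution $Z^{t,z}$. The Picard iterates are functionals of $(W_s-W_t)_{s\ge t}$. Hence $Z^{t,z}$ is independent of $\F_t$, and the law of $(W,Z^{t,z})$ is the same on every filtered probability space.

Set $Z^{t,z}_\tau=z$ for $\tau\le t$, which amounts to multiplying the drift and the volatility by $\mathbf 1_{[t,T]}$. For every $k\ge2$, Lemma \ref{sde} shows that
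\begin{equation}\label{fwdcont}
(t,z)\mapsto Z^{t,z}\in\calS^k\ \text{ is continuous},\qquad\|Z^{t,z}\|_{\calS^k}\le C_k(1+\|z\|).
\end{equation}

Fix $\tau\ge t$. Choose $\F_\tau$-measurable simple variables $\eta_n=\sum_i\mathbf 1_{B_{ni}}z_{ni}$, with $(B_{ni})_i$ a partition, that converge to $Z^{t,z}_\tau$ in every $L^k$. The solution started from $\eta_n$ at time $\tau$ is
\begin{equation}\label{flow}
Z^n=\sum_i\mathbf 1_{B_{ni}}Z^{\tau,z_{ni}},\qquad\text{and}\qquad Z^n\to Z^{t,z}\ \text{ in every $\calS^k$ on }[\tau,T],
\end{equation}
again by Lemma \ref{sde}. Independence and passage to the limit give the Markov property
\begin{equation}\label{markov}
\E\big[\Phi(Z^{t,z})\,\big|\,\F_\tau\big]=\E\big[\Phi(Z^{\tau,y})\big]\Big|_{y=Z^{t,z}_\tau}
\end{equation}
for bounded continuous $\Phi$ on $C([\tau,T];E)$. By a monotone class argument and truncation, it holds for Borel $\Phi$ of polynomial growth.

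\subsection{The backward equation}

By \eqref{Hgrowth}, \eqref{fwdcont} and Theorem \ref{bsde}, equation \eqref{backward} has a unique solution $(p^{t,z},q^{t,z})$ on $[0,T]$. Comparing it with the solution for zero data gives
\begin{equation}\label{pqbound}
\|p^{t,z}\|_{\calS^2}+\|q^{t,z}\|_2\le C(1+\|z\|)^{m+1}.
\end{equation}
On $[t,T]$ the equation can be solved in the filtration of $(W_s-W_t)_{s\ge t}$. By uniqueness,
\[
v(t,z):=p^{t,z}_t
\]
is therefore deterministic.

\begin{prop}\label{decouple}
The map $(t,z)\mapsto(p^{t,z},q^{t,z})\in\calS^2\times L^2$ and the function $v$ are continuous. For each $\tau\in[t,T]$, $p^{t,z}_\tau=v(\tau,Z^{t,z}_\tau)$ a.s.
\end{prop}

\begin{proof}
Suppose $X^n\to X$ in every $\calS^k$, and let $(p^n,q^n)$ and $(p,q)$ be the corresponding solutions of \eqref{backward}. Then $H(\cdot,X^n,q)\to H(\cdot,X,q)$ in measure, and the squares are uniformly integrable by \eqref{Hgrowth}. Theorem \ref{bsde} gives $(p^n,q^n)\to(p,q)$.

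Together with \eqref{fwdcont} and $v(t,z)=\E\,p^{t,z}_t$, this proves both continuity statements. Next apply it on $[\tau,T]$ to \eqref{flow}. There $p^n=\sum_i\mathbf 1_{B_{ni}}p^{\tau,z_{ni}}$ by uniqueness, so $p^n_\tau=v(\tau,\eta_n)$. Let $n\to\infty$.
\end{proof}

\begin{prop}\label{regular}
There is a constant $C$ such that, for all $t,z,z'$,
\begin{equation}\label{vlip}
|v(t,z')-v(t,z)|\le C(1+\|z\|+\|z'\|)^{2m+1}\|z'-z\| .
\end{equation}
Under Hypothesis \ref{HC1}, $v(t,\cdot)$ is Fr\'echet differentiable and $\nabla v:[0,T]\times E\to E^*$ is norm continuous.
\end{prop}

\begin{proof}
For locally Lipschitz $\phi:\R\to\R$ put $\phi[x,x']=\int_0^1\phi'(x+\lambda(x'-x))\,d\lambda$, with $\phi'=0$ where the derivative does not exist. Then $\phi(x')-\phi(x)=\phi[x,x'](x'-x)$.

Let $(Z,X,p,q)$ and $(Z',X',p',q')$ start from $(t,z)$ and $(t,z')$. Put $\gamma=G[X_T,X'_T]$ and, for $s\ge t$,
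\begin{align*}
a_s&=\beta(s,\cdot)[X_s,X'_s], & c_s&=\sigma(s,\cdot)[X_s,X'_s],\\
\alpha_s&=H(s,\cdot,q_s)[X_s,X'_s], & \theta_s&=H(s,X'_s,\cdot)[q_s,q'_s].
\end{align*}
These four processes are $0$ before time $t$. The quantities $a,c,\theta,\gamma$ are bounded by $L$, and
\begin{equation}\label{alpha}
|\alpha_s|\le C(1+|X_s|+|X'_s|)^m(1+|q_s|).
\end{equation}
For $h\in E$, let $D^h$ and $\rho$ be constant before $t$ and solve the linear equations
\[
dD^h_s=AD^h_s\,ds+\nu\pg{D^h_s}(a_s\,ds+c_s\,dW_s),\quad D^h_t=h;\qquad d\rho_s=\theta_s\rho_s\,dW_s,\quad\rho_t=1 .
\]
By Lemma \ref{sde}, $D^h$ is linear in $h$, $\|D^h\|_{\calS^k}\le C_k\|h\|$, $\|\rho_T\|_k\le C_k$, and $Z'-Z=D^{z'-z}$.

Subtracting the two backward equations gives
\[
v(t,z')-v(t,z)=\gamma(X'_T-X_T)+\int_t^T\alpha_s(X'_s-X_s)\,ds-\int_t^T(q'_s-q_s)(dW_s-\theta_s\,ds).
\]
Under the probability $\rho_T\P$ the last integral has mean zero. This follows from Girsanov's theorem and the bound $\E\big[\rho_T(\int_t^T|q'-q|^2ds)^{1/2}\big]\le\|\rho_T\|_2\|q'-q\|_2$. Hence
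\begin{equation}\label{Lambda}
\begin{gathered}
v(t,z')-v(t,z)=\Lambda(t,z,z')(z'-z),\\
\Lambda(t,z,z')h:=\E\Big[\rho_T\Big(\gamma\pg{D^h_T}+\int_0^T\alpha_s\pg{D^h_s}\,ds\Big)\Big].
\end{gathered}
\end{equation}
The expectation is linear in each of $\rho_T$, $(\gamma,\alpha)$ and $D^h$. By H\"older's inequality its modulus is at most
\begin{equation}\label{holder}
C\,\|\rho_T\|_6\,\big(\|\gamma\|_{3/2}+\|\alpha\|_{3/2}\big)\,\|D^h\|_{\calS^6}.
\end{equation}
From \eqref{alpha}, \eqref{fwdcont} and \eqref{pqbound} we get $\|\alpha\|_\ell\le C_\ell(1+\|z\|+\|z'\|)^{2m+1}$ for $1\le\ell<2$. This proves \eqref{vlip}.

Now assume Hypothesis \ref{HC1}. As functions of $(t,z,z')$, the processes $X,X',q,q'$ are continuous in measure, and $X_T,X'_T$ are continuous in probability. The divided differences are continuous in their arguments, so $a,c,\theta,\alpha,\gamma$ are continuous in the same sense. By the bounds above, $a,c,\theta,\gamma$ are then continuous in every $L^k$, as is $\mathbf 1_{[t,T]}$, and $\alpha$ is continuous in $L^{3/2}$. The stability estimate of Lemma \ref{sde} and H\"older's inequality show that $\rho$ and $D^h$ are continuous in $\calS^6$, uniformly over $\|h\|\le1$. By \eqref{holder}, $\Lambda$ is norm continuous. Thus
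\[
v(t,z+h)-v(t,z)=\Lambda(t,z,z+h)h=\Lambda(t,z,z)h+o(\|h\|),
\]
and $\nabla v(t,z)=\Lambda(t,z,z)$.
\end{proof}

We can now prove \eqref{ident}. For $\eps>0$ put
\[
\psi_\eps(s,y)=\frac{v\big(s,y+\eps\sigma^g(s,y)\nu\big)-v(s,y)}{\eps}.
\]

\begin{prop}\label{identification}
Fix $(t,z)$. There is a Borel function $\psi$ on $[t,T]\times E$, with $|\psi(s,y)|\le C(1+\|y\|)^{2m+2}$, such that
\begin{equation}\label{qpsi}
q^{t,z}_s=\psi(s,Z^{t,z}_s)=\lim_{\eps\downarrow0}\psi_\eps(s,Z^{t,z}_s)\qquad\text{a.e.},
\end{equation}
the limit being taken in measure. Moreover,
\begin{equation}\label{psigrad}
\psi(s,y)=\nabla v(s,y)\nu\,\sigma^g(s,y)
\end{equation}
wherever $v(s,\cdot)$ is G\^ateaux differentiable. Under Hypothesis \ref{HC1}, \eqref{psigrad} holds everywhere.
\end{prop}

\begin{proof}
By Propositions \ref{decouple} and \ref{regular}, Lemma \ref{shift} applies with $w=v$. Integrating in time, $\psi_\eps(\cdot,Z^{t,z})\to q^{t,z}$ in measure. Choose $\eps_n\downarrow0$ along which the convergence holds a.e., and let $\psi=\limsup_n\psi_{\eps_n}$. The growth bound follows from \eqref{vlip}, and \eqref{psigrad} from the definition of $\psi$.
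\end{proof}

\subsection{Mild solutions of the HJB equation}\label{sec:hjb}

The HJB equation of the lifted problem is
\begin{equation}\label{hjb}
\begin{cases}
\partial_tw+\tfrac12(\sigma^g)^2\nabla^2w(\nu,\nu)+\nabla w\,(Az+\nu\beta^g)+H^g(t,z,\nabla w\,\nu\,\sigma^g)=0,\\
w(T,\cdot)=G^g .
\end{cases}
\end{equation}

\begin{defin}
A continuous function $w:[0,T]\times E\to\R$ is a \emph{mild solution} of \eqref{hjb} if the following hold.
\begin{itemize}
\item Each $w(s,\cdot)$ is G\^ateaux differentiable. For each $h\in E$, $\nabla w(s,y)h$ is Borel in $(s,y)$ and continuous in $y$.
\item $|w(s,y)|+\|\nabla w(s,y)\|\le C(1+\|y\|)^k$ for some constants $C,k$.
\item With $f_w(s,y)=H^g\big(s,y,\nabla w(s,y)\nu\,\sigma^g(s,y)\big)$, we have for all $(t,z)$
\begin{equation}\label{mild}
w(t,z)=\E\Big[G^g(Z^{t,z}_T)+\int_t^Tf_w(s,Z^{t,z}_s)\,ds\Big].
\end{equation}
\end{itemize}
\end{defin}

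\begin{theorem}\label{hjbthm}
Under Hypotheses \ref{Hlift} and \ref{Hlip}, every mild solution of \eqref{hjb} equals $v$. If Hypothesis \ref{HC1} also holds, then $v$ is a mild solution.
\end{theorem}

\begin{proof}
Let $w$ be a mild solution and $Z=Z^{t,z}$. By \eqref{Hgrowth}, $f_w(\cdot,Z)\in L^2$. Martingale representation gives $(\tilde p,\tilde q)\in\calS^2\times L^2$ with
\[
\tilde p_\tau=G^g(Z_T)+\int_\tau^Tf_w(s,Z_s)\,ds-\int_\tau^T\tilde q_s\,dW_s,\qquad\tau\in[t,T].
\]
Conditioning on $\F_\tau$ and using \eqref{markov} and \eqref{mild}, we find $\tilde p_\tau=w(\tau,Z_\tau)$. The gradient bound makes $w(\tau,\cdot)$ locally Lipschitz, so Lemma \ref{shift} gives $\tilde q_\tau=\nabla w(\tau,Z_\tau)\nu\,\sigma^g(\tau,Z_\tau)$ a.e. Hence $(\tilde p,\tilde q)$ solves \eqref{backward}, and $w(t,z)=\tilde p_t=v(t,z)$.

Under Hypothesis \ref{HC1}, $v$ has the required regularity and growth by \eqref{pqbound} and Propositions \ref{decouple} and \ref{regular}. To obtain \eqref{mild}, insert \eqref{qpsi} and \eqref{psigrad} into \eqref{backward} at $\tau=t$ and take expectations.
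\end{proof}

\subsection{Solution of the control problem}\label{sec:control}

Fix $(t,z)$. An \emph{admissible control} consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$ on it, a predictable $\calU$-valued process $u$, and a continuous adapted solution $Z^u$ of \eqref{controlled}. This class contains every control of \cite{DG} together with its state process, whether the state equation is solved strongly or weakly.

Define the set of minimizers
\[
\Gamma(s,x,q)=\{u\in\calU:\ F(s,x,u)+qR(s,x,u)=H(s,x,q)\}.
\]

\begin{hypothesis}\label{Hmin}
The set $\Gamma(s,x,q)$ is nonempty for all $(s,x,q)$.
\end{hypothesis}

This is \cite[Hypothesis 3.14]{DG}. Let $\Gamma_0$ be any universally measurable selection of $\Gamma$, for instance a Borel one as in \cite{DG}. A universally measurable selection exists by the Jankov--von Neumann theorem \cite[18.1 and 21.10]{Kec}: a Borel subset of a product of two Polish spaces, all of whose sections are nonempty, contains the graph of a universally measurable map.

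\begin{theorem}\label{main}
Assume Hypotheses \ref{Hlift}, \ref{Hlip} and \ref{Hmin}. Let $\psi$ be the directional derivative of Proposition \ref{identification}, which equals $\nabla v\,\nu\,\sigma^g$ everywhere if Hypothesis \ref{HC1} holds.
\begin{enumerate}
\item Every admissible control satisfies $J(t,z,u)\ge v(t,z)$. Equality holds if and only if
\[
u_\tau\in\Gamma\big(\tau,X^u_\tau,\psi(\tau,Z^u_\tau)\big)\quad\text{a.e.}
\]
\item An admissible control is optimal if it obeys the feedback law
\begin{equation}\label{feedback}
u_\tau=\Gamma_0\big(\tau,X^u_\tau,\psi(\tau,Z^u_\tau)\big)\quad\text{a.e.}
\end{equation}
\item The closed loop equation, that is, \eqref{controlled} with $u$ given by \eqref{feedback}, has a weak solution, which is unique in law. The resulting control is optimal, and $v(t,z)=\min_uJ(t,z,u)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{backward} and \eqref{qpsi}, the uncontrolled process $Z=Z^{t,z}$ satisfies
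\begin{equation}\label{key}
G^g(Z_T)=v(t,z)-\int_t^TH^g\big(s,Z_s,\psi(s,Z_s)\big)\,ds+\int_t^T\psi(s,Z_s)\,dW_s .
\end{equation}
This identity depends only on the law of $(W,Z)$. So it holds for the solution of \eqref{forward} on any filtered probability space.

Take an admissible control and put $r_s=\mathbf 1_{[t,T]}(s)R(s,X^u_s,u_s)$. Since $r$ is bounded, Girsanov's theorem gives a probability $\Q\sim\P$ under which $\widetilde W=W+\int_0^\cdot r_s\,ds$ is a Brownian motion, and
\begin{equation}\label{density}
\frac{d\P}{d\Q}=\exp\Big(\int_t^Tr_s\,d\widetilde W_s-\frac12\int_t^Tr_s^2\,ds\Big).
\end{equation}
Under $\Q$, the pair $(\widetilde W,Z^u)$ solves \eqref{forward}, so it satisfies \eqref{key}.

Lemma \ref{sde}, with $r$ regarded as a given process, shows that $Z^u\in\calS^k$ under $\P$ for every $k$. Thus $\psi_s:=\psi(s,Z^u_s)$ and $H(s,X^u_s,\psi_s)$ are square integrable. Also $F(s,X^u_s,u_s)\ge H(s,X^u_s,0)$, so $J(t,z,u)$ is well defined in $(-\infty,\infty]$. Substitute $d\widetilde W_s=dW_s+r_s\,ds$ in \eqref{key}, add the running cost, and take the $\P$-expectation:
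\[
J(t,z,u)=v(t,z)+\E\int_t^T\big[F(s,X^u_s,u_s)+\psi_sR(s,X^u_s,u_s)-H(s,X^u_s,\psi_s)\big]\,ds .
\]
The integrand is nonnegative, and it vanishes exactly when $u_s\in\Gamma(s,X^u_s,\psi_s)$. This proves (1) and (2).

For (3), let $\mu$ be the image of $ds\otimes\P$ under $(s,X_s,\psi(s,Z_s))$, with $Z$ uncontrolled. Since $\Q\sim\P$, the corresponding measure for any admissible control is equivalent to $\mu$. We may therefore modify $\Gamma_0$ on a $\mu$-null set and take it to be Borel. Put
\[
\hat r(s,y)=R^g\big(s,y,\Gamma_0(s,\pg y,\psi(s,y))\big).
\]

For existence, start from the uncontrolled pair $(W,Z)$ and change the probability by the stochastic exponential of $\int_t^\cdot\hat r(s,Z_s)\,dW_s$. Under the new probability, $Z$ solves the closed loop equation driven by the Brownian motion $W_\tau-\int_t^{t\vee\tau}\hat r(s,Z_s)\,ds$. By (1), its cost is $v(t,z)$.

For uniqueness, take any weak solution. Under $\Q$ the pair $(\widetilde W,Z^u)$ has the law of $(W,Z)$. Since $r_s=\hat r(s,Z^u_s)$, the density \eqref{density} is a fixed functional of this pair. The law of $(W,Z^u)$ under $\P$ is thereby determined.
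\end{proof}

\begin{remark}
Since $\Q\sim\P$, we have $\psi_\eps(\cdot,Z^u)\to\psi(\cdot,Z^u)$ in measure for every admissible control. So the theorem does not depend on the sequence $\eps_n$ used to define $\psi$. Through $X^u=\pg{Z^u}$, it solves the original problem \eqref{cost}--\eqref{volterra}.
\end{remark}

\section{An example with a nonsmooth volatility}\label{sec:example}

Take $E=\R$, $A=0$, $g=\nu=1$, $\calU=\{0\}$, and
\[
\beta=0,\qquad\sigma(s,x)=|x|,\qquad R=1,\qquad F=0,\qquad G(x)=x .
\]
Then $H(s,x,q)=q$, and all the hypotheses listed in \cite{DG} hold. The solution of $dX_\tau=|X_\tau|\,dW_\tau$ keeps the sign of its initial value. By It\^o's formula, \eqref{backward} is solved on $[t,T]$ by $p_\tau=v(\tau,X_\tau)$ and $q_\tau=|p_\tau|$, where
\[
v(t,x)=\begin{cases}x\,e^{T-t},&x\ge0,\\ x\,e^{-(T-t)},&x<0 .\end{cases}
\]
For $t<T$ this function is not differentiable at $0$. By the first part of Theorem \ref{hjbthm}, equation \eqref{hjb} has no mild solution. The condition on $\sigma$ in Hypothesis \ref{HC1} therefore cannot be dropped from Proposition \ref{regular} or Theorem \ref{hjbthm}, and it has to be understood in \cite[Proposition 3.11 and Theorem 3.13]{DG}. Theorem \ref{main} applies as it stands, with $\psi=|v|$.

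\end{document}
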